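\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title{Maximin Shares in Bins: A Cardinal Ratio of $3/4$ for Covering\\ and Logarithmic Ordinal Loss for Covering and Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible items to agents who evaluate a bundle by the number of bins it covers, or by the number of bins needed to pack it. Let $\kappa_i$ be the maximin share of agent $a_i$. For covering, we give a polynomial-time algorithm that lets every agent fill $\kappa_i$ bins to at least $\frac34$ of their capacity. The previous guarantee, due to Li, Sun, Wang and Zhou, was $\frac23$. We also show that Round-Robin lets every agent cover $\kappa_i-O(\log(\kappa_i+1))$ bins, or pack her items into $\kappa_i+O(\log(\kappa_i+1))$ bins. This improves their asymptotic ordinal ratios of $\frac34$ and $\frac43$ to ratios arbitrarily close to $1$. A recent construction of Farhat implies that the additive loss cannot be made constant.
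\end{abstract}

\section{Introduction}

The usefulness of a set of items often depends on how the items can be grouped. A relief organization that receives supplies cares about the number of adequate parcels it can assemble. A carrier that receives freight cares about the number of vehicles it must send. The first is a \emph{bin covering} valuation over goods, and the second is a \emph{bin packing} cost over chores. In both, agents may disagree about the sizes of the items.

A standard benchmark for fairness is the maximin share (MMS) of \citet{Budish}, which is the best outcome an agent can secure by dividing the items among all agents and choosing last. \citet{LWZ} studied this benchmark for bin packing costs, and \citet{LSWZ} extended the study to bin covering. Here the MMS of agent $a_i$ is a number of bins $\kappa_i$, and it cannot always be met. A \emph{cardinal} approximation keeps the $\kappa_i$ bins and relaxes their capacity. An \emph{ordinal} approximation keeps the capacity and relaxes the number of bins.

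For covering, \citet{LSWZ} proved a cardinal ratio of $\frac23$ and an ordinal guarantee of $\frac34\kappa_i-\frac74$ bins. For packing, they proved an ordinal guarantee of $\frac43\kappa_i+\frac43$ bins. To our knowledge these are the best ratios known. We improve all three.

\subsection{Main Contribution}

Table~\ref{tab:results} compares our guarantees with the earlier ones. The new guarantees hold for any number of agents and arbitrary agent-specific sizes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
Setting & \citet{LSWZ} & This paper\\
\hline
Covering, cardinal & $\frac23$ & $\frac34$ (Theorem~\ref{thm:card})\\
Covering, ordinal & $\frac34\kappa_i-\frac74$ & $\kappa_i-O(\log(\kappa_i+1))$ (Theorem~\ref{thm:cover})\\
Packing, ordinal & $\frac43\kappa_i+\frac43$ & $\kappa_i+O(\log(\kappa_i+1))$ (Theorem~\ref{thm:pack})
\end{tabular}
\caption{The ordinal improvements are asymptotic in $\kappa_i$. They do not supersede the earlier bounds for small $\kappa_i$.}
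\label{tab:results}
\end{table}

\paragraph{Bin Covering Model}
Our main result is a cardinal ratio of $\frac34$. The algorithm runs in polynomial time and, unlike the earlier $\frac23$ algorithm, needs no oracle for MMS values or partitions.

The difficulty is that the numbers $\kappa_i$ differ. If they were equal, we could treat every bin as an additive agent and apply a known theorem. When they differ, a bundle that is economical for one agent may be wasteful for another. We let each agent maintain a \emph{certificate} that the remaining items suffice for her, based on a one-parameter family of weight functions. In each round a tentative bundle is chosen. If its removal would damage an agent's certificate, we show that she is willing to take a cheaper bundle herself, obtained by exchanging one item. All these cheaper bundles lie on a single chain, so the cheapest proposal is safe for everyone.

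For the ordinal approximation, we analyze the same Round-Robin allocation as \citet{LSWZ} and show that it loses only logarithmically many bins.

\paragraph{Bin Packing Model}
Round-Robin also has logarithmic loss for packing. This is a short consequence of the rounding theorem of \citet{HR}. In the other direction, we deduce from a theorem of \citet{Farhat} that no constant loss is possible in either model, even for two agents. Thus the ordinal ratios that can be guaranteed up to an additive constant are exactly those below $1$ for covering and those above $1$ for packing.

\subsection{Other Related Work}

For additive goods, a $\frac34$ fraction of the MMS was first guaranteed by \citet{Ghodsi}, with simpler proofs by \citet{GT} and \citet{AGST}. The best ratio we know of for arbitrary $n$ is $\frac79$ \citep{HZ}, and the optimal ratio tends to $1$ as $n$ grows \citep{FG,Lin}. The cardinal covering problem contains the additive problem, so a cardinal ratio above $\frac79$ would improve the additive bound as well. For packing, a cardinal ratio of $\frac43$ follows from \citet{LWX}; we do not improve it.

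Section~\ref{sec:card} uses several existing ideas. The back-and-forth arrangement of items into columns comes from \citet{LSWZ}. Starting bins from mirrored pairs follows \citet{GT}, and our exchange step is motivated by their reduction that allocates three consecutive items. The normalization and the bound on oversized pairs in Lemma~\ref{lem:init} follow \citet{AGST}. Weighting arguments for machine covering go back to \citet{DFL}.

In Section~\ref{sec:cover} we represent a bin by the path of its partial loads, as in the arc-flow model of \citet{VdC}. \citet{DA} recently used such paths to reduce the integrality gap of bin packing to the case of three items per bin. \citet{EPR} had connected that case to the discrepancy of three permutations, for which \citet{Bohus} proved a logarithmic bound. We apply these ideas to covering, where very small items need a separate argument.

\section{Preliminaries}

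Write $[k]=\{1,\dots,k\}$. There are agents $N=\{a_1,\dots,a_n\}$ and items $M=\{e_1,\dots,e_m\}$. Agent $a_i$ assigns each item $e$ a size $s_i(e)\in(0,1]$, and sizes add over sets. Statements about running time assume rational sizes given in binary. An allocation is a partition $(A_1,\dots,A_n)$ of $M$.

In the covering model, $v_i(S)$ is the largest number of disjoint subsets of $S$ that each have size at least $1$ for $a_i$. In the packing model, $c_i(S)$ is the least number of sets of size at most $1$ into which $a_i$ can divide $S$. The MMS of $a_i$ in the two models is, respectively,
\[
\kappa_i=\max_{(X_1,\dots,X_n)}\min_j v_i(X_j)
\qquad\text{and}\qquad
\kappa_i=\min_{(X_1,\dots,X_n)}\max_j c_i(X_j),
\]
where $(X_1,\dots,X_n)$ ranges over partitions of $M$. Thus $a_i$ can cover $n\kappa_i$ bins with $M$ in the first model, and can pack $M$ into $n\kappa_i$ bins in the second. The following notions are from \citet{LSWZ}.

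\begin{definition}
In the covering model, an allocation is $\alpha$-CMMS if every agent $a_i$ with $\kappa_i\ge1$ can divide $A_i$ into $\kappa_i$ sets, each of size at least $\alpha$.
\end{definition}

\begin{definition}
An allocation is $\alpha$-OMMS if $v_i(A_i)\ge\alpha\kappa_i-c$ for all $i$ (covering), or $c_i(A_i)\le\alpha\kappa_i+c$ for all $i$ (packing). The constant $c$ may depend on $\alpha$ but not on the instance.
\end{definition}

We assume throughout that $s_i(e_1)\ge\dots\ge s_i(e_m)$ for every $i$. This is justified by the usual reduction \citep{BL}. Sort each agent's sizes separately and solve the sorted instance. For goods, for $j=1,\dots,m$, let the owner of $e_j$ pick her largest remaining original item. For chores, for $j=m,\dots,1$, let her pick her smallest one. Each picked item is at least as good for its owner as the sorted item it replaces, so all our guarantees carry over. We also append dummy items of size zero whenever convenient.

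\section{Cardinal Approximation for the Bin Covering Model}\label{sec:card}

\begin{theorem}\label{thm:card}
Every bin covering instance has a $\frac34$-CMMS allocation, and one can be computed in polynomial time.
\end{theorem}

\subsection{The Algorithm}

One agent leaves in each round. Let $\cN$ be the set of remaining agents and let $\nu=|\cN|$. The remaining items, followed by infinitely many dummies, occupy \emph{positions} $1,2,\dots$ in the common order. For $c\in[\nu]$, \emph{column} $c$ consists of the positions congruent to $c$ or $1-c$ modulo $2\nu$.

\paragraph{Candidates.}
For finite sets of positions, write $X\preceq Y$ if $|X\cap[j]|\le|Y\cap[j]|$ for all $j$. In that case the $j$-th position outside $X$ is no later than the $j$-th position outside $Y$. This gives the following fact, in which sequences are compared entrywise.

\begin{observation}\label{obs:dom}
Let $y\le s$ be nonincreasing sequences and let $X\preceq Y$. Then $y$ with the positions $Y$ deleted is at most $s$ with the positions $X$ deleted.
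\end{observation}

Let $\nu\ge2$, and let $Z=\{t_1<\dots<t_r\}$ be a subset of a column. If $r\le 2$, the only \emph{candidate} for $Z$ is $Z$. Otherwise, let $j^*$ be the last position before $t_r$ that is not in $Z$. A column never contains three consecutive positions, so $j^*>t_{r-2}$. The candidates are then
\begin{itemize}
\item the sets $Z-t_f+j^*$ for $f=1,\dots,r-3$;
\item the sets $Z-t_{r-2}+j$ for $j\notin Z$ with $t_{r-2}<j<t_r$, in decreasing order of $j$;
\item the set $Z$ itself.
\end{itemize}
Each set in this list arises from the previous one by replacing a position with an earlier position. Hence the candidates form a chain under $\preceq$.

\paragraph{Weights.}
For $\eps\in[0,\frac1{16}]$, put $x=\frac14+\eps$ and $T=1-4\eps$. Let $\ell(p)$ be the total length of the part of
\[
\left[\tfrac14,\tfrac14+\eps\right]\cup\left[\tfrac38-\eps,\tfrac38\right]\cup
\left[\tfrac58,\tfrac58+\eps\right]\cup\left[\tfrac34-\eps,\tfrac34\right]
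\]
that lies in $[0,p]$. Call a size \emph{huge} if it is at least $\frac34$. The \emph{weight} of a size $p$ is $w(p)=T$ if $p$ is huge, and $w(p)=p-\ell(p)$ otherwise. Weights add over collections of sizes. Each agent will use her own value of $\eps$.

\paragraph{Certificates.}
Fix an agent and an integer $k\ge0$, and put $d=\nu k$. Let $s$ be her sequence of sizes for the remaining items. Consider a nonincreasing, nonnegative sequence $y$ with $h\le d$ huge entries. Its \emph{core} consists of the first $K=2d-h$ entries, and the later entries are \emph{fillers}. The core is divided into $d$ \emph{seeds}: the $h$ huge entries taken singly, and the \emph{pairs} $(y_j,y_{2d+1-j})$ for $h<j\le d$. We always write the larger entry of a pair first. A pair with larger $j$ is said to be further inside.

Since $2\nu$ divides $2d$, both entries of a pair lie in the same column. Every column contains $k$ positions of $[d]$, and hence exactly $k$ seeds.

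\begin{definition}
The pair $(y,\eps)$ is a \emph{$k$-certificate} for the agent if $y\le s$ and the following hold.
\begin{itemize}
\item[(C1)] The total weight of $y$ is at least $dT$.
\item[(C2)] Every pair has sum at most $1$, and every filler is at most $x$.
\item[(C3)] If $\eps>0$, every pair $(p,q)$ has $p\ge\frac58$ or $q\ge x$.
\end{itemize}
\end{definition}

An agent holding a certificate measures all sizes and weights using $y$. She calls a bin \emph{full} if its size is at least $\frac34$. As $y\le s$, the true size of a full bin is also at least $\frac34$.

\paragraph{Filling a column.}
Call a pair $(p,q)$ \emph{skewed} if $p+q<\frac34$, $p>\frac38$ and $q\ge x$. Such a pair has $p<\frac12-\eps$ and $q<\frac38$. For a column $C$ and $t\ge K$, the agent \emph{fills} $C\cap[t]$ as follows.
\begin{enumerate}
\item Make one bin from each of the $k$ seeds in $C$. While there are two skewed pairs $(p,q)$ and $(p',q')$, regroup them as $\{p,p'\}$ and $\{q,q'\}$. The first new pair has sum in $(\frac34,1)$, and the second has both entries in $[x,\frac38)$. Neither is skewed.
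\item List the bins that are not full, putting the remaining skewed pair last if there is one. Steps 1 and 2 are carried out in the same way for all $t$.
\item Take the fillers of $C\cap[t]$ in order of position, and add each to the first listed bin that is not yet full. Stop when all bins are full or the fillers run out.
\end{enumerate}
The filling \emph{succeeds} if all $k$ bins become full, and \emph{fails} otherwise. Algorithm~\ref{alg:card} combines these ingredients.

\begin{algorithm}[ht]
\caption{Computing a $\frac34$-CMMS allocation}\label{alg:card}
\begin{algorithmic}[1]
\STATE For each $a_i$, compute a $k_i$-certificate with $k_i\ge\kappa_i$ (Lemma~\ref{lem:init}). Set $\cN\gets N$.
\WHILE{$\cN\ne\emptyset$}
\STATE Find the least $t\ge0$ such that some agent in $\cN$ has core length at most $t$ and successfully fills $Z=C\cap[t]$ for some column $C$. Fix one such agent and column. This agent nominates $Z$.\label{line:t}
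\STATE If $|\cN|\ge2$, apply Lemma~\ref{lem:round} to each $a_i\in\cN$ to obtain a set $Y_i$. In alternative (b) of that lemma, $a_i$ nominates the candidate it provides.
\STATE Give the $\preceq$-least nominated set to an agent who nominated it. Remove this agent and these items.
\STATE Every remaining $a_i$ deletes the positions $Y_i$ from her certificate.
\ENDWHILE
\STATE Allocate any leftover items arbitrarily.
\end{algorithmic}
\end{algorithm}

\subsection{The Proof of Theorem~\ref{thm:card}}

We begin with the properties of the weights.

\begin{lemma}\label{lem:w}
The function $w$ is nondecreasing and has the following properties.
\begin{itemize}
\item[(W1)] If $p<\frac34$, then $w(p)\le p$ and $w(p)\le T-\frac14$.
\item[(W2)] We have $w(x)=\frac14$, $w(p)\le p-\eps$ on $[x,\frac34)$, and $w(p)=p-2\eps$ on $[\frac38,\frac58]$. In particular, $2w(\frac38)=T-\frac14$.
\item[(W3)] If $p,q<\frac34$ and $p+q\le1$, then $w(p)+w(q)\le T$, with equality when $p+q=1$.
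\item[(W4)] Any collection of non-huge sizes with sum $1$ has weight at least $T$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $p-\ell(p)$ is nondecreasing on $[0,1]$ and equals $T-\frac14$ at $p=\frac34$. This gives monotonicity and (W1), and (W2) is read off the definition. The four intervals are symmetric about $\frac12$, so $\ell(p)+\ell(1-p)=4\eps$. This gives (W3).

For (W4), we need the values of $\ell$ to sum to at most $4\eps$. Only sizes above $\frac14$ contribute. If there are at most two of them, the symmetry gives the bound. Otherwise there are exactly three, say $\frac12>p\ge q\ge z>\frac14$. If $q\le\frac38-\eps$, then $\ell(p)+\ell(q)+\ell(z)\le2\eps+\eps+\eps$. If $q>\frac38-\eps$, these three sizes alone have weight at least $2(\frac38-2\eps)+\frac14=T$.
\end{proof}

\begin{lemma}\label{lem:init}
At the start, one can compute in polynomial time, for each agent $a_i$, an integer $k_i\ge\kappa_i$ and a $k_i$-certificate.
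\end{lemma}
\begin{proof}
Consider $k\in\{0,\dots,m\}$ and $d=nk$. If $s$ has at least $d$ huge entries, keep its first $d$ entries, set the others to zero, and take $\eps=0$. This is a $k$-certificate.

Otherwise $s$ has $h<d$ huge entries. Define $y^\eps$ by trimming $s$: replace each filler $z$ by $\min\{z,x\}$, and each pair $(p,q)$ by
\[
\bigl(\min\{p,1-\bar q\},\ \bar q\bigr),\qquad\text{where }\bar q=\min\{q,\tfrac12\}.
\]
The sequence $y^\eps\le s$ is nonincreasing and satisfies (C2). A pair that changes has new sum $1$, and hence weight $T$. A filler that changes has new weight $\frac14$.

The pairs of $y^\eps$ do not depend on $\eps$, so (C3) restricts $\eps$ to an interval $[0,\eps_0]$. The quantity $w(y^\eps)-dT$ is continuous and piecewise linear in $\eps$, with $O(m)$ rational breakpoints. By checking the endpoints and breakpoints, we find in polynomial time an $\eps$ for which $(y^\eps,\eps)$ is a $k$-certificate, if there is one. Let $k_i$ be the largest $k$ for which we obtain a certificate. It remains to show that a suitable $\eps$ exists when $k=\kappa_i$ and $h<d$.

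Among $d$ disjoint covered bins, at least $D=d-h$ contain no huge item. Scale down the sizes in $D$ such bins so that each has sum exactly $1$. Keep the huge sizes, set all other sizes to zero, and sort. This gives a sequence $u\le s$ with $h$ huge entries, so its seeds have the same positions as those of $s$. Let $\xi$ be the maximum of $\frac14$, the fillers of $u$, and the smaller entries of those pairs of $u$ whose sum exceeds $1$.

We claim that $\xi\le\frac13$. Each scaled bin contains at most two entries above $\frac13$. The first filler is the $(2D+1)$-th non-huge entry, so it is at most $\frac13$. Now suppose that the $j$-th pair $(p,q)$ from the outside has $p+q>1$ and $q>\frac13$. Consider the first $2D+1-j$ non-huge entries. None of the first $j$ shares a scaled bin with another of these entries. The other $2D+1-2j$ need at least $D+1-j$ further bins. This is impossible, and the claim follows.

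Set $\eps=\min\{\xi-\frac14,\frac1{16}\}$. Then $x\le\xi$ and $w(\xi)=\frac14$, because for $\eps=\frac1{16}$ the weight is constant on $[\frac14,\frac38]$. So every filler of $u$ has weight at most $\frac14$. Every pair of $u$ has weight at most $T$: use (W3) if its sum is at most $1$, and use (W1) and the definition of $\xi$ otherwise. Consequently each seed or filler of $y^\eps$, whether trimmed or not, weighs at least as much as its counterpart in $u$. By (W4),
\[
w(y^\eps)\ge w(u)\ge hT+DT=dT,
\]
which is (C1).

Finally, let $\eps>0$. If $\xi$ is a filler of $u$, all core entries of $u$ are at least $x$. Otherwise $u$ has a pair $(p,\xi)$ with $p>\frac23$. Pairs further outside have larger entry above $\frac58$, and pairs further inside have smaller entry at least $x$. Thus $u$ satisfies (C3), and so does $s$. Trimming preserves (C3), since $q\ge x$ implies $\bar q\ge x$, while $q<x$ implies $1-\bar q>\frac58$.
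\end{proof}

Next we show that a filling creates at most one bin of weight above $T$.

\begin{lemma}\label{lem:bins}
In a filling by an agent with a certificate, every bin that is not full has weight less than $T$. Every full bin has weight at most $T$, except possibly a bin formed by the skewed pair and a single filler $z$. Such a bin has weight less than $T+\theta$, where $\theta=w(z)-\frac14+\eps\le\eps$.
\end{lemma}
\begin{proof}
A bin that is not full has weight less than $\frac34\le T$ by (W1). A full bin without fillers is a huge singleton or a pair of sum at most $1$, and so has weight at most $T$.

Consider a full bin obtained by adding fillers to a pair $(p,q)$ with $p+q<\frac34$. Each filler has weight at most $\frac14$. If $\eps=0$, the bin has size, and hence weight, less than $\frac34$ plus its last filler, which proves the claims. Let $\eps>0$. By (C3) and Step 1 of the filling, the following cases are exhaustive.

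\smallskip\noindent\textbf{Case 1:} $p\ge\frac58$. The entries other than $p$ and the last filler sum to less than $\frac18$. The last filler is at most $q<\frac18$. By (W1), the weight is at most $(T-\frac14)+\frac14=T$.

\smallskip\noindent\textbf{Case 2:} $q\ge x$ and there are at least two fillers. The fillers before the last sum to less than $\frac34-p-q$, and the last is no larger than the first. By (W2), the weight is at most
\[
p+q-2\eps+2\left(\tfrac34-p-q\right)\le\tfrac32-2\eps-2x=T.
\]

\smallskip\noindent\textbf{Case 3:} $q\ge x$ and there is a single filler $z$. If $p\le\frac38$, the weight is at most $2w(\frac38)+\frac14=T$. Otherwise the pair is skewed, and the weight is at most
\[
(p-2\eps)+(q-\eps)+w(z)<\tfrac34-3\eps+w(z)=T+\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:progress}
An agent with a certificate successfully fills $C\cap[t]$ for some column $C$ when $t=\max\{K,m\}$.
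\end{lemma}
\begin{proof}
If a filling fails, all its fillers have been placed and its last listed bin is not full. The exception in Lemma~\ref{lem:bins} then does not occur, so $C\cap[t]$ has weight less than $kT$. If this happened for all $\nu$ columns, (C1) would be violated.
\end{proof}

The next lemma is the main step. It shows that an agent whose certificate is threatened by $Z$ can propose a safe replacement.

\begin{lemma}\label{lem:round}
Let $\nu\ge2$, and let $Z=C\cap[t]$ be chosen in Line~\ref{line:t}. Consider any remaining agent with a $k$-certificate $(y,\eps)$. In polynomial time she can find a set $Y$ whose deletion from $y$ leaves a sequence satisfying (C1)--(C3) for $\nu-1$ agents, such that either
\begin{itemize}
\item[(a)] $Z\subseteq Y$, or
\item[(b)] she can also find a candidate $X\preceq Y$ for $Z$ and a division of $X$ into $k$ full bins.
\end{itemize}
\end{lemma}
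\begin{proof}
Suppose we delete the $k$ seeds of $C$ and any set of fillers. The surviving pairs still match the non-huge core entries in reverse order. Hence the seeds for $\nu-1$ agents are exactly the surviving old seeds, and (C2) and (C3) persist. Condition (C1) persists if the deleted weight is at most $kT$.

If $t\le K$, we therefore take $Y=C\cap[K]$, whose weight is at most $kT$ by (C2) and (W3). If $t>K$ and $w(Z)\le kT$, we take $Y=Z$. Both choices give (a).

Assume now that $t>K$ and $w(Z)>kT$. By the minimality of $t$, the agent fails to fill $C'\cap[t-1]$ for every column $C'$. In particular, her filling of $Z$ uses all entries of $Z$. By Lemma~\ref{lem:bins}, it contains a full bin $\{p,q,z\}$ with $(p,q)$ skewed and $0<\theta\le\eps$. This bin is filled last. So all $k$ bins are full, and $z$ occupies the last position of $Z=\{t_1<\dots<t_r\}$. Moreover,
\begin{equation}\label{eq:tight}
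z\ge\tfrac14-\eps+\theta,
\qquad\text{and every other bin has weight in }(T-\theta,\,T].
\end{equation}
The first bound is $z\ge w(z)$. The second follows from Lemma~\ref{lem:bins} and $w(Z)>kT$.

All entries up to position $t_r$ are at least $z>\frac18$. A pair that is not full therefore has larger entry below $\frac58$. By (C3), both its entries are at least $x$.

\smallskip\noindent\textbf{The set $Y$.}
Choose a column other than $C$. Its filling up to $t-1$ fails, so it has a seed $(p',q')$ that is not full. We have $x\le q'<\frac38$ and $p'<\frac12$. Let $Y$ be obtained from $Z$ by replacing the position of $p$ with that of $q'$. As $q'<p$, we have $Y\preceq Z$. The bin $\{q',q,z\}$ has weight at most $2w(\frac38)+\frac14=T$. Hence $w(Y)\le kT$, and deleting $Y$ preserves (C1).

Deleting $Y$ leaves the same huge entries, the same number of core entries and the same fillers as deleting $Z$. By Observation~\ref{obs:dom}, it leaves a sequence at least as large. So (C3) is preserved.

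For (C2), pair the surviving non-huge core entries by keeping the old pairs outside $C$ and replacing $(p',q')$ with $\{p',p\}$. All these pairs have sum at most $1$. The same is then true of the reverse-order pairing. Indeed, if the $j$-th largest and the $j$-th smallest of these entries had sum above $1$, the $j$ largest would need distinct partners among the $j-1$ smallest.

\smallskip\noindent\textbf{The candidate $X$.}
Let $t_f$ be the position of $p$. Since $q$ and $z$ come later, $f\le r-2$. The position of $q'$ lies strictly between $t_f$ and $t_r$. Note that $2x+z\ge\frac34$ by \eqref{eq:tight}. If $f=r-2$, then $Y$ is a candidate and $\{q',q,z\}$ is full, so we take $X=Y$.

If $f\le r-3$, take $X=Z-t_f+j^*$. The position $j^*$ is no earlier than that of $q'$, so $X\preceq Y$. Its entry $z^*=y_{j^*}$ is at least $z$. As $f\le r-3$, some bin $B$ other than $\{p,q,z\}$ contains a position after $t_f$. The smallest entry $g$ of $B$ thus satisfies $g\le p<\frac12-\eps$.

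There are two possibilities for $B$. It may be a full pair. Otherwise it started as a pair that was neither full nor skewed, and so had both entries in $[x,\frac38]$. It then received exactly one filler, because $2x+z\ge\frac34$. In both cases $w(B-g)\le T-\frac14$ by (W1) and (W2). Now \eqref{eq:tight} gives $g\ge w(g)>\frac14-\theta$, and therefore
\[
g+q+z^*\ge\left(\tfrac14-\theta\right)+\left(\tfrac14+\eps\right)+\left(\tfrac14-\eps+\theta\right)=\tfrac34.
\]

We claim that $B-g+z$ is full as well. If $B$ has three entries, this follows from $2x+z\ge\frac34$. Suppose that $B=\{p'',g\}$ and $p''+z<\frac34$. Then $p''<\frac12+\eps-\theta$, and (W2) yields
\[
w(B)\le w\left(\tfrac12+\eps-\theta\right)+w\left(\tfrac12-\eps\right)=T-\theta,
\]
contrary to \eqref{eq:tight}. Replacing the bins $B$ and $\{p,q,z\}$ with $B-g+z$ and $\{g,q,z^*\}$ therefore divides $X$ into $k$ full bins.
\end{proof}

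\begin{proof}[Proof of Theorem~\ref{thm:card}]
We show by induction that every remaining agent $a_i$ holds a $k_i$-certificate. This is true initially by Lemma~\ref{lem:init}. In each round, Lemma~\ref{lem:progress} shows that Line~\ref{line:t} finds some $t\le2nm$. All nominated sets lie on one chain, so there is a least one, say $X_0$.

Consider an agent $a_i$ who stays. In alternative (a) of Lemma~\ref{lem:round}, we have $X_0\preceq Z\preceq Y_i$. In alternative (b), she nominated a set $X$ with $X_0\preceq X\preceq Y_i$. By Observation~\ref{obs:dom}, her updated sequence is still at most her true sequence of remaining sizes. By Lemma~\ref{lem:round}, it is again a $k_i$-certificate.

Each agent $a_i$ leaves with a set that she nominated, and so can form $k_i\ge\kappa_i$ bins of size at least $\frac34$. Merging surplus bins and adding leftover items does no harm. There are $n$ rounds, and each takes polynomial time.
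\end{proof}

\section{Ordinal Approximation for the Bin Covering Model}\label{sec:cover}

\begin{theorem}\label{thm:cover}
For every bin covering instance, one can compute in polynomial time an allocation in which every agent with $\kappa_i\ge1$ has
\[
v_i(A_i)\ge\kappa_i-130\log_2\kappa_i-131.
\]
This allocation is $\alpha$-OMMS for every fixed $\alpha<1$.
\end{theorem}

\subsection{The Algorithm}

We use Round-Robin, which gives $a_i$ the bundle $A_i=\{e_i,e_{n+i},e_{2n+i},\dots\}$. The $j$-th item of $A_i$ is at least as large as the $j$-th item of $A_n$. It therefore suffices to bound $v_i(A_n)$ from below.

For the analysis, we cut the bins of an MMS partition into steps that add one item each. We select about a $1/n$ fraction of the steps and reassemble them into new bins.

\subsection{The Proof of Theorem~\ref{thm:cover}}

The selection uses a version with costs of the logarithmic discrepancy bound for three permutations \citep{Bohus,EPR}. We include the standard proof.

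\begin{lemma}\label{lem:disc}
Let $U$ be a finite set with three linear orders and costs $\sigma_u\ge0$. Let $\lambda\in[0,1]^U$ have total mass at most $2^L$, where $L\ge1$ is an integer. There is a set $S\subseteq U$ of cost at most $\sum_u\lambda_u\sigma_u$ such that $\bigl||S\cap P|-\lambda(P)\bigr|\le13L$ for every prefix $P$ of each order.
\end{lemma}
\begin{proof}
Let $F$ be the set of coordinates strictly between $0$ and $1$, and let $\mu=\lambda(F)$. Suppose that $\mu\ge12$. In each order, cut $F$ into consecutive blocks of mass less than $13$, all but the last having mass at least $12$. There are at most $3(\mu/12+1)\le\mu/2$ blocks in total.

Consider the polytope of vectors in $[0,1]^F$ that give every block its current mass. Replace $\lambda$ on $F$ by a vertex of minimum cost. The cost does not increase. At most $\mu/2$ coordinates remain fractional, so $\mu$ is at least halved. A prefix splits at most one block of its own order, so its mass changes by less than $13$.

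After at most $L-1$ such steps we have $\mu<12$. Rounding the remaining fractional coordinates down gives $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $a_i$, and write $s=s_i$ and $\kappa=\kappa_i\ge1$. Put $\Delta=13\lceil\log_2(2\kappa^2)\rceil$, so that $\Delta\le26\log_2\kappa+26$. We show that $v_i(A_n)\ge\kappa-5\Delta-1$, and may assume $\kappa>5\Delta$.

Call the first $n\kappa^2$ items \emph{coarse} and the others \emph{fine}, adding dummies if needed. Let $\eta=s(e_{n\kappa^2})$. Coarse items have size at least $\eta$, and fine items have size at most $\eta$. Let $G$ be the total size of the fine items, and let $G_n$ be the total size of those in $A_n$. Each of the $n$ items following $e_{jn}$ is no larger than $e_{jn}$. Summing over $j\ge\kappa^2$ gives
\begin{equation}\label{eq:fine}
G/n\le G_n+\eta.
\end{equation}

\smallskip\noindent\textbf{Step 1: cutting bins into arcs.}
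Take $n\kappa$ disjoint covered bins. For each, create a \emph{start arc} whose \emph{head} and cost both equal the total size of the fine items in the bin. Starting from this load, add the coarse items of the bin one at a time, as long as the load is below $1$. Each addition creates an \emph{item arc} of cost zero. Its \emph{tail} and \emph{head} are the loads before and after the addition.

Call an arc \emph{final} if its head is at least $1$. By construction, the heads of the non-final arcs and the tails of the item arcs form the same multiset.

We order the arcs in three ways. The first order is by increasing head. The second lists the item arcs by increasing tail, followed by the start arcs. The third lists the item arcs by increasing item index, followed by the start arcs.

Give every arc mass $1/n$. The total mass is at most $\kappa+\kappa^2\le2\kappa^2$. Lemma~\ref{lem:disc} gives a set $S$ of arcs with cost at most $G/n$ and error at most $\Delta$ on every prefix. The start arcs form a difference of two prefixes, so $S$ contains at least $\kappa-2\Delta$ of them.

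\smallskip\noindent\textbf{Step 2: assigning coarse items.}
Discard from $S$ its first $\Delta$ item arcs in the third order, or all its item arcs if there are fewer. If the $j$-th remaining item arc belongs to the item $e_t$, then $j+\Delta\le t/n+\Delta$, and so $jn\le t$. Assign $e_{jn}$ to this arc. Every remaining item arc thus receives its own coarse item of $A_n$, of size at least its head minus its tail.

\smallskip\noindent\textbf{Step 3: joining arcs into paths.}
For $\tau<1$, let $H(\tau)$ be the number of original arcs with head at most $\tau$. It equals the number of original item arcs with tail at most $\tau$. The set $S$ now has at most $H(\tau)/n+\Delta$ arcs with head at most $\tau$. It has at least $H(\tau)/n-2\Delta$ item arcs with tail at most $\tau$.

By the deficiency form of Hall's theorem, all but at most $3\Delta$ non-final arcs of $S$ can be given distinct \emph{successors}. Here the successor of an arc is an item arc of $S$ whose tail is at most the head of the given arc.

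Follow successors from each start arc of $S$. Successors are distinct and a start arc is never a successor, so we obtain disjoint paths without repeated arcs. At least $\kappa-5\Delta$ of them end in a final arc. Keep exactly $\kappa-5\Delta$ such paths, and let the items assigned to each form a bundle.

Along a path, the cost of the start arc plus the size assigned so far is always at least the current head. Hence a bundle whose start arc has cost $\sigma$ has size at least $1-\sigma$. By \eqref{eq:fine}, these costs sum to at most $G_n+\eta$.

\smallskip\noindent\textbf{Step 4: completing the bundles.}
Process the bundles in turn. To a bundle with cost $\sigma$, add unused fine items of $A_n$ until the added size is at least $\sigma-\eta$. This consumes size at most $\sigma$. The fine items cannot run out, since otherwise the costs would sum to more than $G_n+\eta$. Every bundle now has size at least $1-\eta$.

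Distribute the unused coarse items of $A_n$ among the bundles arbitrarily. There are $\kappa^2$ coarse items in $A_n$ and at most $\kappa$ bundles, so some bundle holds at least $\kappa$ coarse items. Break up this bundle, and give one of its coarse items to each other bundle. This covers $\kappa-5\Delta-1$ bins.

Finally, for fixed $\alpha<1$, the function $130\log_2\kappa+131-(1-\alpha)\kappa$ is bounded above for $\kappa\ge1$. The allocation is therefore $\alpha$-OMMS.
\end{proof}

\section{Ordinal Approximation for the Bin Packing Model}

\begin{theorem}\label{thm:pack}
For every bin packing instance, one can compute in polynomial time an allocation with $c_i(A_i)\le\kappa_i+O(\log(\kappa_i+1))$ for every agent, where the hidden constant is absolute. This allocation is $\alpha$-OMMS for every fixed $\alpha>1$.
\end{theorem}

\subsection{The Algorithm}

We again use $A_i=\{e_i,e_{n+i},e_{2n+i},\dots\}$. Comparing bundles item by item gives $c_i(A_i)\le c_i(A_1)$, so it suffices to pack $A_1$.

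\subsection{The Proof of Theorem~\ref{thm:pack}}

A \emph{pattern} for a set $I$ of items is a multiset of members of $I$ of total size at most $1$. Let $\mathrm{LP}(I)$ be the least total mass of a nonnegative combination of patterns in which every item appears with mass at least $1$, counting multiplicities. \citet{HR} prove that $I$ can be packed into $\mathrm{LP}(I)+O(\log(\mathrm{LP}(I)+2))$ bins.

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Fix $a_i$ and let $I=A_1\setminus\{e_1\}$. Take a packing of $M$ into $n\kappa_i$ bins. For every $j\ge1$, replace each of the items $e_{(j-1)n+1},\dots,e_{jn}$ by a copy of $e_{jn+1}$, or delete it if $jn+1>m$. No size increases, so the bins become $n\kappa_i$ patterns for $I$. Together they contain every item of $I$ exactly $n$ times.

Giving each pattern mass $1/n$ shows that $\mathrm{LP}(I)\le\kappa_i$. We pack $I$ using the theorem of Hoberg and Rothvoss, and use one more bin for $e_1$. The statement about $\alpha$-OMMS follows as in Theorem~\ref{thm:cover}.
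\end{proof}

To complement Theorems~\ref{thm:cover} and~\ref{thm:pack}, we show that $\alpha=1$ cannot be guaranteed. We use Theorem~1 of \citet{Farhat} in the following form, where $\log_2^*$ is the iterated logarithm. For every sufficiently large $\kappa$, there are $6\kappa$ goods and two additive valuations $u_1,u_2$ with these properties.
\begin{itemize}
\item Every good has value within $\frac1{20}$ of $\frac13$ under both valuations.
\item For each $i$, the goods can be divided into $2\kappa$ triples of $u_i$-value exactly $1$.
\item If there are $\kappa$ people with each valuation, then giving everyone value at least $1$ requires at least $(\log_2^*(2\kappa)-3)/444$ extra copies of goods, even if a good may be copied repeatedly.
\end{itemize}

\begin{proposition}\label{prop:lower}
In each of the two models, for every sufficiently large $\kappa$, there is an instance with two agents and $\kappa_1=\kappa_2=\kappa$ in which every allocation misses the MMS of some agent by $\Omega(\log_2^*\kappa)$ bins.
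\end{proposition}
\begin{proof}
For covering, set $s_i(e)=u_i(e)$. For packing, set $s_i(e)=\frac23-u_i(e)$. In both cases each agent can divide $M$ into $2\kappa$ triples of size exactly $1$, so her MMS is $\kappa$. Suppose that an allocation misses each MMS by at most $c$ bins, where $c\ge0$ is an integer.

In the covering model, the covered bins give disjoint bundles of value at least $1$ to all but at most $2c$ of the $2\kappa$ people.

In the packing model, the $6\kappa$ items lie in $2\kappa+2c$ bins, with $\kappa+c$ possibly empty bins for each agent. No bin holds four items, so at most $6c$ bins hold fewer than three. A bin of $a_i$ with three items has $u_i$-value at least $1$. Hence all but at most $6c$ people receive disjoint bundles of value at least $1$.

In either model, each remaining person can be given a triple of value $1$ using at most three extra copies. Therefore $18c\ge(\log_2^*(2\kappa)-3)/444$.
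\end{proof}

\section{Conclusion}

We have raised the cardinal guarantee for bin covering from $\frac23$ to $\frac34$, with a polynomial-time algorithm. For ordinal approximation, Theorems~\ref{thm:cover} and~\ref{thm:pack} and Proposition~\ref{prop:lower} show that $\alpha$-OMMS can be guaranteed exactly when $\alpha<1$ for covering, and exactly when $\alpha>1$ for packing.

Several questions remain open. The optimal additive loss lies between $\Omega(\log^*\kappa)$ and $O(\log\kappa)$, and we do not know its order. We also do not know whether the cardinal ratio for covering can match the best ratio for additive valuations, or whether certificates of the kind used here can improve the cardinal ratio of $\frac43$ for packing.

\end{document}
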